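# Averaging kernel regressions when the design is nearly uniform

Claude

*Autonomous unpublished manuscript*

**HIGHLIGHTS**

- We study cross-validated averaging of the local constant and local linear estimators as the design density tends to the uniform.
- The selected weight diverges. Under exact uniformity it is of order $n^{1/10}$ and has a normal limit.
- Averaging two asymptotically equivalent estimators can remove a fixed share of their error.
- For three standard kernels, the largest first-order gain from averaging separately tuned estimators is approached near the uniform design.

**ABSTRACT**

Under a uniform design, the first-order optimal weight for averaging the local constant and local linear estimators is $0/0$. This paper determines what two-step cross-validation does at and near that point. The regressor is scalar with density $1+\varepsilon_n g$, where $\varepsilon_n\to0$. We assume a smooth model and kernel, bandwidths of order $n^{-1/5}$, and a design bias that is not orthogonal to the curvature bias. The selected weight then diverges for every such sequence $\varepsilon_n$. Averaging has no first-order effect on the integrated squared error when $n^{1/5}\varepsilon_n\to0$, and removes a fixed share of it when $n^{1/5}\varepsilon_n\to\infty$. We obtain the whole transition and show that cross-validation is asymptotically as good as the best weight throughout. With the triweight kernel the share can reach $25/77$. This is also the supremum, over fixed designs, of the first-order gain from averaging the two estimators at their own optimal bandwidths.

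*JEL classification:* C14, C51, C52

*Keywords:* Cross-validation; Local constant estimator; Local linear estimator; Model averaging; Weak identification

## 1. Introduction

Cross-validation is a standard way to choose averaging weights; see Hansen and Racine (2012). For kernel regressions, Seifert and Gasser (2000) combine the local constant and local linear estimators with a common bandwidth and nonnegative weights. Zhu et al. (2023) average local constant estimators over bandwidths and establish asymptotic optimality. Liu (2018) gives the local constant and local linear estimators separate bandwidths and lets the weight be any real number. That paper derives the first-order optimal weight and the rate at which two-step cross-validation approaches it. However, the two estimators have the same first-order behavior when the regressor is uniformly distributed, and the formula for the optimal weight is then $0/0$.

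In this paper, we ask what the procedure does at and near the uniform design. One might expect the gain from averaging to fade as the two estimators merge. We show that it need not. Let the design density be $1+\varepsilon_n g$ with $\varepsilon_n\to0$. Under smoothness conditions and one nonorthogonality condition, we find two thresholds. The cross-validated weight always diverges, and its sign is random unless $\varepsilon_n$ is of larger order than $n^{-3/10}$. A first-order gain appears when $\varepsilon_n$ reaches the order $n^{-1/5}$, and beyond that order the gain does not depend on $\varepsilon_n$. Below it, the first-order optimal weight inflates the error without bound, while cross-validation remains asymptotically optimal. For the Epanechnikov, biweight and triweight kernels, we also find the largest first-order gain available from separately tuned estimators under fixed designs. It is approached as the design becomes uniform.

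Our approach is related to the drifting sequences of Staiger and Stock (1997) and Hjort and Claeskens (2003), although here it is the design that drifts. That highly correlated forecasts receive large weights of opposite signs is known from Winkler and Clemen (1992) and Radchenko et al. (2023). That a difference of estimators at nearby bandwidths changes the effective kernel is known from the generalized jackknife; see Schucany and Sommers (1977) and Jones and Foster (1993). Our expansions follow the tradition of Härdle et al. (1988) and Li and Racine (2004), where a cross-validated bandwidth has relative error of order $n^{-1/10}$. That accuracy is not enough for our problem. The weight depends on the difference between two cross-validated fits, and on a term in that difference that first-order theory discards.

## 2. Model and estimation

For each $n$, the observations $(x_i,y_i)$, $i=1,\dots,n$, are independent and identically distributed, with
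$$y_i=m(x_i)+e_i,\qquad \mathrm E(e_i|x_i)=0,\qquad \mathrm E(e_i^2|x_i=x)=\sigma^2(x).$$
Let $\hat m_{\rm LC}$ and $\hat m_{\rm LL}$ be the local constant and local linear estimators with kernel $k$ and bandwidths $h_{\rm LC}$ and $h_{\rm LL}$. The averaging estimator is $\lambda\hat m_{\rm LL}+(1-\lambda)\hat m_{\rm LC}$, with $\lambda\in\mathbb R$.

Write $\kappa_2=\int u^2k$, $\upsilon=\int k^2$ and $B=m''/2$. For a design density $f$ and a weight function $w$, put $B_f=B+m'f'/f$ and $\Sigma_f=\int\sigma^2w/f$. The first-order risk in Theorem 1 of Liu (2018) is
$$\lambda^2\zeta_1+(1-\lambda)^2\zeta_2+2\lambda(1-\lambda)\zeta_{12},\tag{1}$$
where
$$\zeta_1=\kappa_2^2h_{\rm LL}^4\int B^2w+\frac{\upsilon\Sigma_f}{nh_{\rm LL}},\qquad \zeta_2=\kappa_2^2h_{\rm LC}^4\int B_f^2w+\frac{\upsilon\Sigma_f}{nh_{\rm LC}},$$
$$\zeta_{12}=\kappa_2^2h_{\rm LL}^2h_{\rm LC}^2\int BB_fw+\frac{\Sigma_f}{nh_{\rm LC}}\int k(u)\,k\Big(\frac{uh_{\rm LL}}{h_{\rm LC}}\Big)du .$$
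We always evaluate these quantities at the bandwidths that minimize $\zeta_1$ and $\zeta_2$ separately. The *benchmark weight* is the minimizer of (1),
$$\lambda^o=\frac{\zeta_2-\zeta_{12}}{\zeta_1+\zeta_2-2\zeta_{12}}.\tag{2}$$
The *benchmark gain* is one minus the ratio of the minimum of (1) to $\min(\zeta_1,\zeta_2)$. If $f$ is uniform, then $\zeta_1=\zeta_2=\zeta_{12}$ and (2) is undefined.

We study the following two-step rule, where the subscript $-i$ means that observation $i$ is omitted. First, $\hat h_{\rm LL}$ minimizes
$$CV_{\rm LL}(h)=\frac1n\sum_{i=1}^n\{y_i-\hat m_{{\rm LL},-i}(x_i)\}^2w(x_i),$$
and $\hat h_{\rm LC}$ minimizes the corresponding criterion $CV_{\rm LC}(h)$. Second, with these bandwidths held fixed, $\hat\lambda$ minimizes
$$\frac1n\sum_{i=1}^n\{y_i-\lambda\hat m_{{\rm LL},-i}(x_i)-(1-\lambda)\hat m_{{\rm LC},-i}(x_i)\}^2w(x_i)$$
over $\lambda\in\mathbb R$.

We measure accuracy by the realized loss at the selected bandwidths,
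$$\mathcal L_n(\lambda)=\int\{\lambda\hat m_{\rm LL}(x)+(1-\lambda)\hat m_{\rm LC}(x)-m(x)\}^2w(x)\,dx .$$
This avoids the infinite unconditional variance of the local linear estimator (Seifert and Gasser, 1996). Under the assumptions below, all denominators are nonzero with probability tending to one.

## 3. Asymptotic theory

We first list the assumptions. All proofs are in the Appendix.

**Assumption 1.** The function $m$ has a Lipschitz second derivative on $[0,1]$, and $\int B^2w>0$.

**Assumption 2.** The regressor has density $f_n=1+\varepsilon_ng$ on $[0,1]$, where $0\le\varepsilon_n\to0$, $\int g=0$, and $g'$ is Lipschitz. With $G=m'g'$,
$$\rho=\frac{\int BGw}{\int B^2w}\ne0 .$$

**Assumption 3.** The function $\sigma^2$ is continuous, positive and the same for all $n$. The moments $\mathrm E(e_i^6|x_i=x)$ are bounded uniformly in $x$ and $n$.

**Assumption 4.** The kernel is a compactly supported symmetric density with a Lipschitz second derivative on $\mathbb R$.

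**Assumption 5.** The function $w\ge0$ is Lipschitz and has compact support in $(0,1)$. Both bandwidths are selected from $[c_1n^{-1/5},c_2n^{-1/5}]$, where $0<c_1<c_0<c_2$ and $c_0^5=\upsilon\int\sigma^2w\big/(4\kappa_2^2\int B^2w)$.

The condition $\rho\neq0$ says that the design bias is not orthogonal to the curvature bias. It is no restriction when $\varepsilon_n=0$, because $g$ can then be chosen freely. Assumption 4 allows us to differentiate the criteria in the bandwidth. It covers the triweight kernel, but not the Epanechnikov or biweight kernel.

Let $h_0=c_0n^{-1/5}$, which is the optimal bandwidth under uniformity. Let $\psi(u)=uk(u)$ and $J=\upsilon^{-1}\int u^2k'(u)^2du$, and let $*$ denote convolution. Define the positive constants
$$S=\frac{\rho^2(1+16J)}{25}+\frac{\int(G-\rho B)^2w}{\int B^2w},\qquad T=\frac{4\int\psi^2\int (m')^2w}{\upsilon\int\sigma^2w},$$
$$\tau^2=\frac{16\int(\psi-k*\psi)^2\int\sigma^2(m')^2w^2}{(\upsilon\int\sigma^2w)^2}.$$

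**Theorem 1.** *Under Assumptions 1–5,*
$$\log(\hat h_{\rm LC}/\hat h_{\rm LL})=-\tfrac25\rho\varepsilon_n+o_p(\varepsilon_n)+O_p(n^{-3/10}),\tag{3}$$
*and there are random variables $\xi_n\to_dN(0,\tau^2)$ such that*
$$\hat\lambda=\frac{\rho\varepsilon_n+h_0^{3/2}\xi_n+o_p(\varepsilon_n+h_0^{3/2})}{\varepsilon_n^2S+h_0^2T}.\tag{4}$$

The denominator of (4) has a simple source. At a common bandwidth,
$$\hat m_{\rm LC}(x)-\hat m_{\rm LL}(x)=(\text{local linear slope})\times(\text{local mean of the regressors}-x),$$
an identity that also underlies the estimator of Seifert and Gasser (2000). The last factor has a systematic part of order $\varepsilon_nh^2$ and a sampling error of order $(h/n)^{1/2}$. The systematic part, together with the bandwidth difference (3), gives $\varepsilon_n^2S$. The sampling error gives $h_0^2T$. It is absent from (1), and it acts as a ridge penalty on the weight.

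**Corollary 1.** *Let Assumptions 1–5 hold.*

(i) *If $\varepsilon_n/h_0^{3/2}\to c\in[0,\infty)$, then $h_0^{1/2}\hat\lambda\to_dN(c\rho/T,\ \tau^2/T^2)$.*

(ii) *If $\varepsilon_n/h_0^{3/2}\to\infty$, then $\hat\lambda(\varepsilon_n^2S+h_0^2T)/\varepsilon_n\to_p\rho$.*

(iii) *For every sequence $\varepsilon_n$ allowed by Assumption 2, $|\hat\lambda|\to_p\infty$.*

Under exact uniformity the weight is therefore of order $n^{1/10}$. If it were restricted to $[0,1]$, cross-validation would select one of the two estimators, each with limiting probability one half.

We now turn to the loss. Define
$$\Gamma_n=\frac{\rho^2\varepsilon_n^2}{5(\varepsilon_n^2S+h_0^2T)}.$$

**Theorem 2.** *Under Assumptions 1–5, uniformly in $\lambda\in\mathbb R$,*
$$\frac{\mathcal L_n(\lambda)}{\mathcal L_n(1)}=1-\frac25\rho\varepsilon_n\lambda+\frac15(\varepsilon_n^2S+h_0^2T)\lambda^2+o_p(1)\{1+(\varepsilon_n^2+h_0^2)\lambda^2\}.\tag{5}$$
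*Moreover,*
$$\frac{\mathcal L_n(\hat\lambda)}{\mathcal L_n(1)}=1-\Gamma_n+o_p(1),\qquad \frac{\mathcal L_n(\hat\lambda)}{\inf_{\lambda\in\mathbb R}\mathcal L_n(\lambda)}\to_p1 .\tag{6}$$

By (5), the two estimators have asymptotically the same loss, and so does every average with a bounded weight. The unrestricted average also has this loss when $\varepsilon_n/h_0\to0$, even though its weight diverges. When $\varepsilon_n/h_0\to\infty$, it is strictly better, with
$$\Gamma_n\to\frac{\rho^2}{5S}=\frac{5}{1+16J+25\tan^2\vartheta},\tag{7}$$
where $\vartheta$ is the angle between $m''$ and $m'g'$ in $L^2(w)$. The limit depends on the direction of the departure from uniformity, but not on its size. For example, take $m(x)=e^x$, $g(x)=x-1/2$ and the triweight kernel. Then $\vartheta=0$ and $J=9/10$, so the gain is $25/77$, or about 32 percent.

The benchmark weight ignores the term $h_0^2T$. The next result gives the cost of doing so.

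**Corollary 2.** *Let Assumptions 1–5 hold with $\varepsilon_n>0$ and $\varepsilon_n/h_0\to c\in[0,\infty]$. Let $\lambda^o$ be computed from (2) with $f=f_n$. Then $\varepsilon_n\lambda^o\to\rho/S$, and*
$$\frac{\hat\lambda}{\lambda^o}\to_p\frac{c^2S}{c^2S+T},\qquad \frac{\mathcal L_n(\lambda^o)}{\mathcal L_n(1)}\to_p1-\frac{\rho^2}{5S}\Big(1-\frac{T}{c^2S}\Big).$$
*The right-hand sides are read as limits when $c=0$ or $c=\infty$.*

Thus cross-validation estimates the benchmark weight consistently, in ratio, only when $c=\infty$. Elsewhere its departure from the benchmark is beneficial. The benchmark does worse than no averaging when $c^2S<T$, and its relative loss diverges when $c=0$.

## 4. The largest gain

It remains to compare (7) with what a fixed nonuniform design can offer. The next theorem concerns the first-order risk (1) and does not use Assumptions 1–5.

**Theorem 3.** *Let $k(u)\propto(1-u^2)_+^p$ with $p\in\{1,2,3\}$. Consider all $(m,f,\sigma^2,w)$ for which $\int B^2w$, $\int B_f^2w$ and $\Sigma_f$ are finite and positive. The supremum of the benchmark gain is*
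$$\frac5{1+16J},$$
*which equals $1/5$ for the Epanechnikov kernel, $5/17$ for the biweight kernel and $25/77$ for the triweight kernel. It is approached by $m(x)=e^x$ and $f(x)=1+\varepsilon(x-1/2)$ as $\varepsilon\downarrow0$.*

The benchmark gain is therefore discontinuous at the uniform design. It is zero there, and it comes arbitrarily close to its supremum in every neighborhood. Theorem 2 resolves this discontinuity on the scale $n^{-1/5}$. For the triweight kernel, it also shows that the data-driven estimator attains the supremum along nearly uniform designs.

## 5. Conclusion

With a scalar regressor and separately tuned bandwidths, the closeness of the local constant and local linear estimators says little about the value of averaging them. What matters is whether their systematic difference exceeds the sampling error in the local mean of the regressors. Under our assumptions, cross-validation makes this comparison automatically, and a diverging weight is the correct response once $\varepsilon_n$ is of order $n^{-1/5}$ or larger. The results are asymptotic, and they do not cover joint selection of the bandwidths and the weight.

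## Appendix. Proofs

### A.1. Notation

Put $b=n^{-1/5}$, so that $(nb)^{-1}=b^4$ and $n^{-1/2}=b^{5/2}$. Write $h=be^t$ with $t\in\mathcal T=[\log c_1,\log c_2]$, and let $t_0=\log c_0$. A dot denotes differentiation in $t$. Let $\varepsilon=\varepsilon_n$, $\ell=(\log n)^{1/2}$, and
$$\eta=\varepsilon+b,\qquad\theta=\varepsilon+b\ell,\qquad\omega=\varepsilon+b^{3/2}.$$
Then $\eta^2$, $b\theta$ and $\theta^2$ are all $o(\omega)$, and $\omega\le\eta$.

We use two inner products:

- (I) $\langle u,v\rangle=\int uvw$, with statistics computed from the full sample.
- (II) $\langle u,v\rangle=n^{-1}\sum_iu(x_i)v(x_i)w(x_i)$, where a statistic evaluated at $x_i$ omits observation $i$. In this case $e$ denotes the vector of errors.

Let $E_n$ be the event that the empirical and true probabilities of every interval of length at most $b$ differ by at most $Cb^3\ell$. For large $C$, $\mathrm P(E_n)\to1$. To see this, apply Bernstein's inequality to the $O(n^2)$ relevant intervals with endpoints in $n^{-1}\mathbb Z$, and bracket the others.

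On $E_n$, an interval of length $O(b)$ contains $O(b^{-4})$ observations. Also, integration by parts gives
$$\Big|\frac1{nh}\sum_j\Phi(x_j)-\frac1h\int\Phi f_n\Big|\le CVb^2\ell\tag{A.1}$$
for every $\Phi$ with total variation $V$ and support in an interval of length $O(b)$. The function $\Phi$ may depend on the data. All pointwise $O(\cdot)$ bounds below hold on $E_n$, uniformly in $t\in\mathcal T$ and in $x$ in the support of $w$.

For a random function $F(t)$, real or Hilbert space valued, write $F=O_q(a_n)$ if $F$ and its first $q$ derivatives have second moments $O(a_n^2)$ on $E_n$, uniformly in $t$. Third derivatives are understood almost everywhere. Fubini's theorem, Markov's inequality and the one-dimensional Sobolev inequality give the following fact.

**(S)** If $F=O_q(a_n)$, then its derivatives of order less than $q$ have suprema and $\frac12$-Hölder constants on $\mathcal T$ that are $O_p(a_n)$.

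Let $z_j=(x_j-x)/h$. For a compactly supported function $\phi$, define
$$\nu_\phi(x)=\frac{1}{b^2nh}\sum_j\{\phi(z_j)-\mathrm E\phi(z_j)\},\qquad \chi_\phi(x)=\frac1{b^2nh}\sum_j\phi(z_j)e_j,$$
where the expectation holds $x$ fixed. Both have bounded second moments if $\phi$ is bounded. By (A.1), $\nu_\phi=O(\ell)$ if $\phi$ has bounded variation. Omitting one observation changes $\nu_\phi$ by $O(b^2)$.

Differentiation in $t$ replaces $\phi$ by $\phi^\sharp=-(u\phi)'$. Integration by parts gives
$$\int\phi^\sharp=0,\qquad\int u\phi^\sharp=\int u\phi,\qquad\int kk^\sharp=-\upsilon/2,\qquad\int(k^\sharp)^2=J\upsilon.\tag{A.2}$$

Finally, let $r=\hat m_{\rm LL}-m$ and $D=\hat m_{\rm LC}-\hat m_{\rm LL}$, both at the common bandwidth $h$.

### A.2. Three lemmas

**Lemma 1.** *In both inner products, $r=O_3(b^2)$, $D=O_2(b^2\eta)$, and*
$$r=b^2(\kappa_2e^{2t}B+\chi_k)+O_2(b^2\theta),$$
$$D=b^2(\varepsilon\kappa_2e^{2t}G+be^tm'\nu_\psi)+O_2(b^2\theta^2).$$

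*Proof.* Every pointwise bound in this proof also holds for the first two derivatives in $t$. Put $s_q=(nh)^{-1}\sum_jk(z_j)z_j^q$. By (A.1) and (A.2),
$$s_0=1+O(\theta),\qquad s_2=\kappa_2+O(\theta),\qquad s_1=\varepsilon\kappa_2hg'+b^2\nu_\psi+O(\varepsilon b^2)=O(b\theta).$$
We have $\hat m_{\rm LL}=\sum_jl_jy_j$ and $D=\sum_jd_jy_j$, where
$$l_j=\frac{k(z_j)(s_2-s_1z_j)}{nh(s_0s_2-s_1^2)},\qquad d_j=\frac{s_1}{s_0}p_j,\qquad p_j=\frac{k(z_j)(s_0z_j-s_1)}{nh(s_0s_2-s_1^2)}.$$
With $I_j=1\{|x_j-x|\le Cb\}$, it follows that $p_j=O(b^4)I_j$ and
$$l_j=\frac{k(z_j)}{nh}+O(b^4\theta)I_j,\qquad d_j=O(b^5\theta)I_j.\tag{A.3}$$

For every $t$, we have $\sum l_j=\sum p_jz_j=1$ and $\sum l_jz_j=\sum p_j=0$. The Taylor remainder $R_j=m(x_j)-m(x)-m'(x)(x_j-x)$ does not depend on $t$, and it equals $B(x)(x_j-x)^2+O(b^3)$ when $I_j=1$. Hence the means of $r$ and $D$, given the regressors, are
$$\beta=\sum_jl_jR_j=\kappa_2h^2B+O(b^2\theta),\tag{A.4}$$
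$$\mu=\frac{s_1}{s_0}\Big(hm'+\sum_jp_jR_j\Big)=b^2(\varepsilon\kappa_2e^{2t}G+be^tm'\nu_\psi)+O(b^2\theta^2)=O(b^2\theta).\tag{A.5}$$
Only $O(b^{-4})$ of the $I_j$ are nonzero. So (A.3) gives $\sum l_je_j=b^2\chi_k+O_2(b^2\theta)$ and $\sum d_je_j=O_2(b^3\theta)$. This proves the two expansions, and $D=O_2(b^2\eta)$ follows.

Since $k''$ is Lipschitz, the third derivative of $l_j$ is $O(b^4)I_j$. Thus $r=\sum l_j(R_j+e_j)=O_3(b^2)$. ∎

**Lemma 2.** *Fix $t$, a continuous function $a$ on $[0,1]$, and continuous compactly supported functions $\phi_1,\phi_2$. In both inner products, $\langle a,\nu_{\phi_1}\rangle$, $\langle a,\chi_{\phi_1}\rangle$ and $\langle a\nu_{\phi_1},\chi_{\phi_2}\rangle$ are $o_p(1)$, and*
$$\langle a\nu_{\phi_1},\nu_{\phi_2}\rangle\to_pe^{-t}\int\phi_1\phi_2\int aw,\qquad\langle a\chi_{\phi_1},\chi_{\phi_2}\rangle\to_pe^{-t}\int\phi_1\phi_2\int a\sigma^2w .$$

*Proof.* Let $U_n(x)$ collect the four statistics at $x$. Its sixth moments are uniformly bounded by Rosenthal's inequality. For distinct $x,x'\in(0,1)$, Lyapunov's theorem shows that $U_n(x)$ and $U_n(x')$ converge jointly to independent centered normal vectors. At $x$, the limiting covariance of $\nu_{\phi_1}$ and $\nu_{\phi_2}$ is $e^{-t}\int\phi_1\phi_2$. That of $\chi_{\phi_1}$ and $\chi_{\phi_2}$ is $\sigma^2(x)$ times this, and that of a $\nu$ and a $\chi$ is zero.

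Each integrand in the lemma is a polynomial of degree at most two in $U_n(x)$. By uniform integrability its mean converges, and its covariance at distinct points tends to zero. Dominated convergence then gives convergence in mean square in case (I).

In case (II), apply the same argument to the terms $i=1,2$, conditionally on $x_1=x$ and $x_2=x'$. Observation 2 contributes only $O(b^2)(1+|e_2|)$ to the statistics at $x_1$, and conversely. The diagonal terms contribute $O(n^{-1})$ to the variance, and $f_n\to1$ uniformly. ∎

In inner product (II), define
$$C_n=b^{-4}(CV_{\rm LL}-\|e\|^2),\qquad P_n=b^{-4}\langle r-e,D\rangle,\qquad Q_n=b^{-4}\|D\|^2 .$$
Then $CV_{\rm LC}-CV_{\rm LL}=b^4(2P_n+Q_n)$. Put
$$A(t)=\kappa_2^2e^{4t}\int B^2w,\qquad R(t)=A(t)+e^{-t}\upsilon\int\sigma^2w,\qquad A_0=A(t_0).$$
The unique minimizer of $R$ is $t_0$, and
$$e^{-t_0}\upsilon\int\sigma^2w=4A_0,\qquad R(t_0)=5A_0,\qquad\ddot R(t_0)=20A_0.\tag{A.6}$$

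**Lemma 3.**

(i) *$C_n\to_pR$ in $C^2(\mathcal T)$, and $Q_n=O_p(\eta^2)$ in $C^1(\mathcal T)$.*

(ii) *$P_n=\varepsilon\rho A+b^{3/2}W_n+o_p(\omega)$ in $C^1(\mathcal T)$, where $W_n=O_2(1)$.*

(iii) *$W_n(t_0)\to_dN\big(0,\ c_0\int(\psi-k*\psi)^2\int\sigma^2(m')^2w^2\big)$.*

*Proof.* Let $L$ and $\Lambda$ be the matrices whose $i$th rows contain the leave-one-out coefficients $l_j$ and $d_j$ at $x_i$. Rows with $w(x_i)=0$ are set to zero. Then $r=\beta+Le$ and $D=\mu+\Lambda e$, and both matrices have zero diagonals.

The absolute row and column sums of $L$ and its derivatives are bounded, and hence so are their operator norms. We use two further facts, both conditional on the regressors. For a vector $u$ determined by the regressors, $\langle e,u\rangle$ and $\langle Le,u\rangle$ have second moments at most $Cb^5\|u\|^2$, and the same holds with a derivative of $L$ in place of $L$. If $M$ is determined by the regressors, has zero diagonal, and has entries $O(a)1\{|x_i-x_j|\le Cb\}$, then $\langle e,Me\rangle$ has second moment $O(ba^2)$.

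(i) We have $b^4C_n=\|r\|^2-2\langle e,r\rangle$. The two facts give $\langle e,r\rangle=O_3(b^{9/2})$, which is negligible by (S). By Lemmas 1 and 2, $b^{-4}\|r\|^2$ and its first two derivatives converge in probability to constants at each $t$, and the limit of the function itself is $R(t)$. By (S) and $r=O_3(b^2)$, all three are stochastically equicontinuous. The convergence is therefore uniform, and the limits of the derivatives are the derivatives of $R$. The bound on $Q_n$ follows from $D=O_2(b^2\eta)$ and (S).

(ii) Decompose
$$b^4P_n=\langle\beta,\mu\rangle+\langle Le-e,\mu\rangle+\langle r,\Lambda e\rangle-\langle e,\Lambda e\rangle .$$
By the Cauchy–Schwarz inequality and (S), the third term is $O_p(b^5\theta)$ in $C^1(\mathcal T)$. The fourth is $O_2(b^{11/2}\theta)$. Both are $o_p(b^4\omega)$.

Define $W_n(t)=n^{1/2}e^t\langle Le-e,m'\nu_\psi\rangle$. The first fact gives $W_n=O_2(1)$. Together with (A.5), it also gives
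$$\langle Le-e,\mu\rangle=b^{11/2}W_n+O_2\big(b^{9/2}(\varepsilon+\theta^2)\big),$$
and this remainder is $o_p(b^4\omega)$.

For the first term, (A.4) and (A.5) give
$$b^{-4}\langle\beta,\mu\rangle=\varepsilon\kappa_2^2e^{4t}\langle B,G\rangle+b\kappa_2e^{3t}\langle Bm',\nu_\psi\rangle+O(\theta^2).$$
Here $\langle B,G\rangle\to_p\int BGw$. Next, $\langle Bm',\nu_\psi\rangle=(b^2n^2h)^{-1}\sum_{i\ne j}H(x_i,x_j)$, where
$$H(x,y)=(Bm'w)(x)\Big\{\psi\Big(\frac{y-x}h\Big)-\mathrm E\psi\Big(\frac{x_1-x}h\Big)\Big\}.$$
We have $\mathrm EH(x,x_2)=0$ and $\mathrm EH(x_1,x_2)^2=O(b)$. Moreover, $\mathrm EH(x_1,y)=O(b^2)$ uniformly in $y$, because $\int\psi=0$ and $Bm'wf_n$ is Lipschitz. The double sum thus has second moment $O(n^3b^4+n^2b)$. The same holds with $\psi^\sharp$ and $\psi^{\sharp\sharp}$ in place of $\psi$. Hence $\langle Bm',\nu_\psi\rangle=O_2(b^{3/2})$, and (ii) follows.

(iii) Set $t=t_0$ and $a=wm'$, and let $u_i=a(x_i)\nu_\psi(x_i)$. Then
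$$W_n(t_0)=c_0n^{-1/2}\sum_jq_je_j,\qquad q_j=\sum_iL_{ij}u_i-u_j=O(\ell).$$
Replacing $L_{ij}$ by $(nh)^{-1}k((x_i-x_j)/h)$ changes $L$ by $O(\theta)$ in operator norm. It therefore changes $n^{-1}\sum q_j^2$ by $o_p(1)$. We may also use the full-sample $\nu_\psi$, at a cost of $O(b^2)$ in each $q_j$.

The function $y\mapsto k((y-x_j)/h)a(y)\nu_\psi(y)$ has total variation $O(\ell)$, because $\partial_y\nu_\psi=-\nu_{\psi'}/h$. By (A.1) and the Lipschitz continuity of $af_n$,
$$\begin{aligned}\frac1{nh}\sum_ik\Big(\frac{x_i-x_j}h\Big)a(x_i)\nu_\psi(x_i)&=\int k(u)\,(af_n\nu_\psi)(x_j+hu)\,du+O(b^2\ell^2)\\&=(af_n\nu_{k*\psi})(x_j)+O(b\ell).\end{aligned}$$
Thus $q_j$ equals $a(x_j)\nu_{k*\psi-\psi}(x_j)$ up to an error whose average square is $o_p(1)$. By Lemma 2, the conditional variance $c_0^2n^{-1}\sum_j\sigma^2(x_j)q_j^2$ converges in probability to the stated value. Since $\max_j|q_j|=O(\ell)$, Lyapunov's theorem applies conditionally on the regressors. ∎

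### A.3. Proof of Theorem 1 and Corollary 1

Write $\hat h_{\rm LL}=be^{\hat t_1}$, $\hat h_{\rm LC}=be^{\hat t_2}$ and $\delta=\hat t_2-\hat t_1$. By Lemma 3, both $C_n$ and $C_n+2P_n+Q_n$ converge uniformly to $R$. So $\hat t_1$ and $\hat t_2$ converge in probability to $t_0$, and with probability tending to one they satisfy the first-order conditions. Subtracting these conditions gives, for some intermediate $\bar t$,
$$\ddot C_n(\bar t)\,\delta=-2\dot P_n(\hat t_2)-\dot Q_n(\hat t_2)=-8\varepsilon\rho A_0+o_p(\varepsilon)+O_p(b^{3/2}).$$
With (A.6), this proves (3). In particular, $\delta=-\frac25\rho\varepsilon+o_p(\eta)$.

Let $Z=D(\hat t_2)+r(\hat t_2)-r(\hat t_1)$ be the difference between the two selected fits. By (S), $Z=D(t_0)+\delta\dot r(t_0)+o_p(b^2\eta)$ in both norms. Lemma 1 then gives, with all statistics evaluated at $t_0$,
$$b^{-2}Z=\varepsilon\Big\{\kappa_2c_0^2\Big(G-\frac45\rho B\Big)-\frac25\rho\chi_{k^\sharp}\Big\}+h_0m'\nu_\psi+o_p(\eta),\tag{A.7}$$
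$$b^{-2}r(\hat t_1)=\kappa_2c_0^2B+\chi_k+o_p(1).$$
Note that $\int(G-\frac45\rho B)^2w=\int(G-\rho B)^2w+\frac1{25}\rho^2\int B^2w$. Lemma 2, (A.2) and (A.6) now yield, in both inner products,
$$b^{-4}\|Z\|^2=A_0(\varepsilon^2S+h_0^2T)+o_p(\eta^2),\tag{A.8}$$
$$b^{-4}\langle r(\hat t_1),Z\rangle=A_0\rho\varepsilon+o_p(\eta),\qquad b^{-4}\|r(\hat t_1)\|^2=5A_0+o_p(1).\tag{A.9}$$
In the cross product, the bias contributes $\frac15A_0\rho\varepsilon$ and the variance contributes $\frac45A_0\rho\varepsilon$.

The second-step criterion is $\|e-r(\hat t_1)-(1-\lambda)Z\|^2$ in norm (II). It is a quadratic in $\lambda$ with leading coefficient $\|Z\|^2$. It equals $CV_{\rm LL}(\hat h_{\rm LL})$ at $\lambda=1$ and $CV_{\rm LC}(\hat h_{\rm LC})$ at $\lambda=0$. Therefore
$$\hat\lambda=\frac12+\frac{C_n(\hat t_2)-C_n(\hat t_1)+2P_n(\hat t_2)+Q_n(\hat t_2)}{2b^{-4}\|Z\|^2}.$$
Since $\dot C_n(\hat t_1)=0$, we have $C_n(\hat t_2)-C_n(\hat t_1)=O_p(\delta^2)=O_p(\eta^2)$. Also $Q_n(\hat t_2)=O_p(\eta^2)$. By Lemma 3(ii) and (S),
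$$P_n(\hat t_2)=\varepsilon\rho A_0+b^{3/2}W_n(t_0)+o_p(\omega).$$
Using (A.8) and $\eta^2=o(\omega)$, we obtain (4) with $\xi_n=W_n(t_0)/(c_0^{3/2}A_0)$. Lemma 3(iii) and (A.6) give the limiting variance $\tau^2$. It is positive because $\psi=k*\psi$ would force $\psi=0$, as one sees by taking Fourier transforms.

Parts (i) and (ii) of Corollary 1 are immediate from (4). In each case $|\hat\lambda|\to_p\infty$. Every subsequence has a further subsequence to which one of the two cases applies, which proves (iii). ∎

### A.4. Proof of Theorem 2 and Corollary 2

In norm (I), $\mathcal L_n(\lambda)=\|r(\hat t_1)+(1-\lambda)Z\|^2$. Expand the square and use (A.8) and (A.9). Replacing $1-\lambda$ by $-\lambda$ costs $O_p(\eta+\eta^2|\lambda|)$ in the ratio, which is absorbed in the remainder. This proves (5).

The quadratic in (5) is minimized at $\lambda_n^*=\rho\varepsilon/(\varepsilon^2S+h_0^2T)=O(1/\eta)$, and its minimum is $1-\Gamma_n$. Its leading coefficient is of exact order $\eta^2$, so $\inf_\lambda\mathcal L_n(\lambda)/\mathcal L_n(1)=1-\Gamma_n+o_p(1)$. By (4), $\eta(\hat\lambda-\lambda_n^*)=o_p(1)$, which gives the first part of (6). Finally, $J-\frac14=\upsilon^{-1}\int(uk'+k/2)^2>0$. Hence $\Gamma_n\le5/(1+16J)<1$, and the second part follows.

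For Corollary 2, put $k_h=h^{-1}k(\cdot/h)$. The quantities $\zeta_1,\zeta_2,\zeta_{12}$ are the inner products, in $L^2(w)\oplus L^2(\mathbb R)$, of
$$V_{\rm LL}=\big(\kappa_2h_{\rm LL}^2B,\ (\Sigma_f/n)^{1/2}k_{h_{\rm LL}}\big),\qquad V_{\rm LC}=\big(\kappa_2h_{\rm LC}^2B_f,\ (\Sigma_f/n)^{1/2}k_{h_{\rm LC}}\big).$$
For $f=1+\varepsilon g$, we have $B_f=B+\varepsilon G+O(\varepsilon^2)$ and $h_{\rm LL}/h_0\to1$. Also
$$\log\frac{h_{\rm LC}}{h_{\rm LL}}=-\frac15\log\frac{\int B_f^2w}{\int B^2w}=-\frac25\rho\varepsilon+O(\varepsilon^2).$$
The $L^2$ derivative of $k_h$ with respect to $\log h$ is $(k^\sharp)_h$. Therefore
$$V_{\rm LC}-V_{\rm LL}=\varepsilon\Big(\kappa_2h_0^2\big(G-\tfrac45\rho B\big),\ -\tfrac25\rho\,(\Sigma_f/n)^{1/2}(k^\sharp)_{h_0}\Big)+o(\varepsilon b^2).$$
By (A.2) and (A.6),
$$\zeta_1\sim5A_0b^4,\qquad\zeta_{12}-\zeta_1\sim A_0b^4\rho\varepsilon,\qquad\zeta_1+\zeta_2-2\zeta_{12}\sim A_0b^4S\varepsilon^2.\tag{A.10}$$
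Hence $\varepsilon\lambda^o\to\rho/S$. The other two limits follow by substitution in (4) and (5). ∎

### A.5. Proof of Theorem 3

At its own optimal bandwidth, each estimator has integrated variance equal to four times its integrated squared bias. Let $\gamma\le1$ be the ratio of the smaller bandwidth to the larger, and put $z=\gamma^{-1/2}$. Take as the unit the integrated squared bias of the estimator with the larger bandwidth. The two risks are then $5$ and $5z^2$.

The variance part of $\zeta_{12}$ is $4+v$, where
$$v=\frac4\upsilon\int k(u)k(\gamma u)\,du-4 .$$
The bias part lies in $[-z,z]$ by the Cauchy–Schwarz inequality.

Let $X=1-\gamma^2$ and $N=1+16J$. Write $1-\gamma^2u^2=(1-u^2)+Xu^2$ and evaluate the resulting beta integrals. This gives $J=3p/(4p-2)$ and the values of $N$ and $v$ in the table below. In particular, $0\le v<2$ and $N\le25$. Thus $y=\zeta_{12}-5$ lies in $[-(1+z),\ z-1+v]$.

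With weight $a$ on the estimator that has the smaller bandwidth, (1) equals
$$5+2ay+a^2(5z^2-5-2y).$$
This is at least $5(1-5/N)$ for every $a$ provided that
$$Ny^2+50y\le125(z^2-1).\tag{A.11}$$
The left side is convex in $y$, so it suffices to check the two endpoints.

At $y=-(1+z)$, (A.11) reduces to $N(1+z)-50\le125(z-1)$. This holds because $N\le25$.

At the other endpoint put $s=z-1$, so that $y=s+v$. Then (A.11) becomes
$$F(s,v):=(125-N)s^2+200s-N(2sv+v^2)-50v\ge0 .$$
The function $F$ is increasing in $s\ge0$, since $Nv<100$. By the binomial series,
$$s=(1-X)^{-1/4}-1\ge s_*:=\tfrac14X+\tfrac5{32}X^2+\tfrac{15}{128}X^3 .$$
Direct multiplication shows that $F(s_*,v)$ is a polynomial of degree six in $X$ whose terms of degree at most two vanish exactly. Its other coefficients, rounded to two decimals, are as follows.

| $p$ | $N$ | $v$ | $X^3$ | $X^4$ | $X^5$ | $X^6$ |
|---|---|---|---|---|---|---|
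| 1 | $25$ | $X$ | 23.44 | 2.44 | 3.66 | 1.37 |
| 2 | $17$ | $X+\frac14X^2$ | 15.94 | 2.59 | 2.96 | 1.48 |
| 3 | $77/5$ | $X+\frac3{10}X^2+\frac1{16}X^3$ | 12.51 | 0.25 | 2.05 | 1.22 |

All are positive. So (A.11) holds, and the benchmark gain is at most $5/N$.

The derivation of (A.10) requires only that the kernel be Lipschitz and compactly supported, so it applies to all three kernels. It shows that, as $\varepsilon\downarrow0$, we have $\zeta_2/\zeta_1\to1$ and the benchmark gain tends to $\rho^2/(5S)$. For $m(x)=e^x$ and $g(x)=x-1/2$, we have $G=2B$, and this limit equals $5/N$. ∎
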